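# A short proof of the Dieker–Mandjes conditions for efficient exponential twisting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a probability governed by a large deviation principle is estimated by sampling from an exponentially twisted distribution. Dieker and Mandjes gave a sufficient condition and a necessary condition for this estimator to be asymptotically efficient, deriving both from two versions of Varadhan's Integral Lemma. We prove their theorem from the definition of the large deviation principle, with one elementary inequality for each direction. The proof works for a continuous twist on any topological space, and the rate function need not be good. Necessity requires no further assumptions. Sufficiency requires tail conditions, which follow from the original ones, and a finite infimum of the rate function over the interior of the event. This finiteness is implicit in the original statement, and we show that it cannot be omitted.

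*Mathematics Subject Classification:* Primary 65C05; secondary 60F10.

*Keywords and Phrases:* importance sampling, exponential twisting, asymptotic efficiency, large deviations.

## 1. Introduction

Let $\{\nu_\epsilon\}$ be a family of probability measures that satisfies a large deviation principle (LDP) with rate function $I$, and let $A$ be a rare event. Estimating $\nu_\epsilon(A)$ to a fixed relative precision by direct simulation takes exponentially many samples. A common remedy is to sample from a measure with density proportional to $e^{\xi/\epsilon}$, and to weight the outcomes by the likelihood ratio. The *twist* $\xi$ is *asymptotically efficient* if subexponentially many samples then suffice.

The study of such twists goes back at least to Siegmund (1976). Sadowsky and Bucklew (1990) found a sufficient condition for efficiency in the Gärtner–Ellis setting, and Sadowsky (1996) obtained conditions in both directions for convex rate functions on locally convex spaces. The examples of Glasserman and Wang (1997) show that the natural twist can fail. Dieker and Mandjes (2005, Theorem 1) removed the convexity assumption and sharpened Sadowsky's conditions. Under their assumptions, and up to the distinction between the interior and the closure of $A$, efficiency amounts to

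$$\inf_{\mathcal X}\,[I-\xi]+\inf_A\,[I+\xi]\ \ge\ 2\inf_A I. \tag{1.1}$$

Guyader and Touchette (2020) later treated general changes of measure, assuming a joint LDP for the observable and the log-likelihood ratio.

The last two papers first determine the decay rate of the second moment of the estimator by Varadhan's Integral Lemma, and then compare it with the decay rate of $\nu_\epsilon(A)^2$. The proof becomes shorter if (1.1) is used at the start. The condition says that constants can be added to $\xi$ and $-\xi$ so that the resulting functions lie below $I$, on $\mathcal X$ and on $A$ respectively, and add up to $2\inf_A I$. A function below $I$ has a subexponential exponential integral, given a tail condition, as one sees by rounding its values. This gives sufficiency. Necessity is Markov's inequality.

The proof quotes no result from large deviation theory, but its ingredients have precedents. Discretizing the values of the integrand is the idea behind the proofs of Varadhan's lemma in Dupuis and Ellis (1997), den Hollander (2000) and Jansen et al. (2014). Our use of Markov's inequality is the usual argument for the lower bound in that lemma. The contribution here is the arrangement, which reduces the whole theorem to the two inequalities (3.2) and (3.5).

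Section 2 fixes the definitions. The proof is in Subsection 3.1. The rest of Section 3 compares it with earlier work and gives an example, and Section 4 contains closing remarks.

## 2. Preliminaries

### 2.1 Large deviations

Let $\mathcal X$ be a topological space, and let $\mathcal B$ be a σ-field that contains its open sets. We write $B^o$ and $\overline B$ for interior and closure, and use $\inf\emptyset=\infty$. The parameter $\epsilon>0$ tends to zero, possibly along a sequence.

**Definition 1** *Probability measures $\{\nu_\epsilon\}$ on $(\mathcal X,\mathcal B)$ satisfy the* LDP *with rate function $I:\mathcal X\to[0,\infty]$ if, for every $B\in\mathcal B$,*

$$-\inf_{B^o}I\ \le\ \liminf_{\epsilon\to0}\epsilon\log\nu_\epsilon(B)\ \le\ \limsup_{\epsilon\to0}\epsilon\log\nu_\epsilon(B)\ \le\ -\inf_{\overline B}I.$$

We call a family $u_\epsilon\in[0,\infty]$ *subexponential* if $\limsup_{\epsilon\to0}\epsilon\log u_\epsilon\le0$. Finite sums and products of subexponential families are subexponential.

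### 2.2 Twisting and asymptotic efficiency

Fix $A\in\mathcal B$ and a measurable function $\xi:\mathcal X\to\mathbb R$. Put $p_\epsilon:=\nu_\epsilon(A)$ and $Z_\epsilon:=\int_{\mathcal X}e^{\xi/\epsilon}d\nu_\epsilon$, and suppose for the moment that $p_\epsilon>0$ and $Z_\epsilon<\infty$. The twisted measure is $d\lambda_\epsilon:=Z_\epsilon^{-1}e^{\xi/\epsilon}d\nu_\epsilon$. Under $\lambda_\epsilon$, the variable $\mathbf 1_AZ_\epsilon e^{-\xi/\epsilon}$ has mean $p_\epsilon$, and its second moment divided by $p_\epsilon^2$ is

$$R_\epsilon:=\frac1{p_\epsilon^2}\int_{\mathcal X}e^{\xi/\epsilon}d\nu_\epsilon\int_Ae^{-\xi/\epsilon}d\nu_\epsilon. \tag{2.1}$$

The average of $N$ independent copies therefore has relative variance $(R_\epsilon-1)/N$. Fix $\eta>0$, and let $N^*_\epsilon$ be the least integer $N\ge1$ for which this is at most $\eta$.

**Definition 2** *The twist $\xi$ is* asymptotically efficient *if $p_\epsilon>0$ and $Z_\epsilon<\infty$ for all small $\epsilon$, and $\limsup_{\epsilon\to0}\epsilon\log N^*_\epsilon=0$.*

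Since $R_\epsilon/(1+\eta)\le N_\epsilon^*\le1+R_\epsilon/\eta$, the last requirement holds exactly when $R_\epsilon$ is subexponential.

## 3. The conditions for efficiency

### 3.1 Statement and proof

**Assumption 1** *The family $\{\nu_\epsilon\}$ satisfies the LDP with rate function $I$, and $\xi$ is continuous.*

We say that $f:\mathcal X\to\mathbb R$ satisfies the *tail condition on* $B\in\mathcal B$ if

$$\lim_{M\to\infty}\limsup_{\epsilon\to0}\epsilon\log\int_{B\cap\{f\ge M\}}e^{f/\epsilon}d\nu_\epsilon=-\infty. \tag{3.1}$$

Adding a constant to $f$ does not affect this property.

**Proposition 1** *Let the LDP hold, and let $f$ be continuous and satisfy the tail condition on $B$. If $f\le I$ on $\overline B$, then $\int_Be^{f/\epsilon}d\nu_\epsilon$ is subexponential.*

**Proof.** On the closed set $\overline B\cap\{f\ge t\}$ we have $I\ge t$. By the LDP upper bound,

$$u_\epsilon(t):=e^{t/\epsilon}\,\nu_\epsilon(B\cap\{f\ge t\})$$

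is subexponential for every $t$. Fix one $M>0$ for which the integral in (3.1) is subexponential, and let $\delta>0$. Split $B$ according to whether $f<0$, $0\le f<M$ or $f\ge M$. On the middle part, round $f$ down to a multiple of $\delta$, which changes it by at most $\delta$. This gives

$$\int_Be^{f/\epsilon}d\nu_\epsilon\ \le\ 1+e^{\delta/\epsilon}\sum_{k=0}^{\lfloor M/\delta\rfloor}u_\epsilon(k\delta)+\int_{B\cap\{f\ge M\}}e^{f/\epsilon}d\nu_\epsilon. \tag{3.2}$$

The right side is at most $e^{\delta/\epsilon}$ times a subexponential family, and $\delta$ is arbitrary. □

Below, a sum of two infima is understood as the infimum of the sum over pairs of points. This only matters for the expression $\infty-\infty$.

**Theorem 1** *Let Assumption 1 hold.*

*(a) Suppose that $\inf_{A^o}I<\infty$, that $\xi$ satisfies the tail condition on $\mathcal X$, and that $-\xi$ satisfies it on $A$. Then $\xi$ is asymptotically efficient if*

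$$\inf_{\mathcal X}\,[I-\xi]+\inf_{\overline A}\,[I+\xi]\ \ge\ 2\inf_{A^o}I. \tag{3.3}$$

*(b) If $\xi$ is asymptotically efficient, then*

$$\inf_{\mathcal X}\,[I-\xi]+\inf_{A^o}\,[I+\xi]\ \ge\ 2\inf_{\overline A}I. \tag{3.4}$$

**Proof.** (a) Put $a:=\inf_{A^o}I$ and $b:=\inf_{\mathcal X}[I-\xi]$. As $a<\infty$, neither infimum on the left of (3.3) is $+\infty$, so (3.3) makes both finite. Define

$$f:=\xi+b,\qquad g:=2a-b-\xi.$$

Then $f\le I$ on $\mathcal X$ by the definition of $b$, and $g\le I$ on $\overline A$ by (3.3). Formula (2.1) becomes

$$R_\epsilon=\left(\frac{e^{-a/\epsilon}}{p_\epsilon}\right)^2\int_{\mathcal X}e^{f/\epsilon}d\nu_\epsilon\int_Ae^{g/\epsilon}d\nu_\epsilon.$$

The first factor is subexponential by the LDP lower bound, and the other two are subexponential by Proposition 1. Hence $p_\epsilon>0$ and $Z_\epsilon<\infty$ for small $\epsilon$, and $R_\epsilon$ is subexponential.

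(b) Let $x\in\mathcal X$ and $y\in A^o$, and take $s<\xi(x)$ and $t>\xi(y)$. Markov's inequality, applied to each integral in (2.1), gives

$$e^{(s-t)/\epsilon}\,\nu_\epsilon(\{\xi>s\})\,\nu_\epsilon(A^o\cap\{\xi<t\})\ \le\ R_\epsilon\,p_\epsilon^2. \tag{3.5}$$

The two sets on the left are open and contain $x$ and $y$ respectively. Apply the LDP lower bound to them and the upper bound to $p_\epsilon$. Since $R_\epsilon$ is subexponential,

$$s-t-I(x)-I(y)\ \le\ -2\inf_{\overline A}I.$$

Letting $s\uparrow\xi(x)$ and $t\downarrow\xi(y)$ yields $[I(x)-\xi(x)]+[I(y)+\xi(y)]\ge2\inf_{\overline A}I$ for every pair $x,y$. This is (3.4). □

**Corollary 1** *Let Assumption 1 and the finiteness and tail assumptions of Theorem 1(a) hold. Suppose that each of $I$ and $I+\xi$ has the same infimum over $A^o$ as over $\overline A$. Then $\xi$ is asymptotically efficient if and only if*

$$\inf_{\mathcal X}\,[I-\xi]+\inf_{\overline A}\,[I+\xi]=2\inf_{\overline A}I.$$

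**Proof.** Conditions (3.3) and (3.4) now coincide. The inequality in them cannot be strict, because evaluating both terms at the same $y\in\overline A$ bounds the left side by $2I(y)$. □

### 3.2 Relation with the theorem of Dieker and Mandjes

We use the numbering of the report version of Dieker and Mandjes (2005). Their Theorem 1 concerns an event with $\inf_{A^o}I>0$, in the following setting.

**Assumption 2 (Dieker and Mandjes)**

*(i) $\mathcal X$ is a vector space with a regular Hausdorff topology, and $\xi$ is continuous and linear;*

*(ii) the LDP holds, and $I$ is good, that is, its level sets are compact;*

*(iii) both $\xi$ and $-\xi$ satisfy the tail condition on $\mathcal X$.*

They assert that (3.3) is sufficient for efficiency, and that (3.4) is necessary when $\inf_{A^o}I=\inf_{\overline A}I$. Assumption 2 implies Assumption 1 and both tail conditions of Theorem 1(a). So Theorem 1(b) contains their necessary condition, and Theorem 1(a) contains their sufficient condition whenever $\inf_{A^o}I<\infty$.

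Dieker and Mandjes describe $\nu_\epsilon(A)$ as decaying exponentially, but do not list this finiteness as a hypothesis. Without it, (3.3) can hold in the form $\infty\ge\infty$. For instance, let $\nu_\epsilon$ put mass $e^{-1/\epsilon^2}$ at $1\in\mathbb R$ and the rest at $0$, and take $A=[1/2,\infty)$ and $\xi=0$. The next proposition shows that efficiency fails in every such case, so excluding them loses nothing.

**Proposition 2** *Let Assumption 1 hold, and let $\xi$ satisfy the tail condition on $\mathcal X$. If $\inf_{A^o}I=\infty$ and (3.3) holds, then $\xi$ is not asymptotically efficient.*

**Proof.** Evaluating both terms of (3.3) at the same point shows that $I=\infty$ on $\overline A$. Thus $\epsilon\log p_\epsilon\to-\infty$. Suppose that $\xi$ is efficient. By the Cauchy–Schwarz inequality, $p_\epsilon^2\le\int_Ae^{\xi/\epsilon}d\nu_\epsilon\int_Ae^{-\xi/\epsilon}d\nu_\epsilon$. Hence, for every $M$,

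$$Z_\epsilon\ \le\ R_\epsilon\int_Ae^{\xi/\epsilon}d\nu_\epsilon\ \le\ R_\epsilon\left(e^{M/\epsilon}p_\epsilon+\int_{\{\xi\ge M\}}e^{\xi/\epsilon}d\nu_\epsilon\right).$$

The tail condition now gives $\epsilon\log Z_\epsilon\to-\infty$. However, the LDP upper bound for $\mathcal X$ provides an $x$ with $I(x)<\infty$. For $s<\xi(x)$ we have $Z_\epsilon\ge e^{s/\epsilon}\nu_\epsilon(\{\xi>s\})$, so $\liminf_{\epsilon\to0}\epsilon\log Z_\epsilon\ge s-I(x)$. This is a contradiction. □

### 3.3 Relation with earlier proofs

The original proof passes through upper and lower variational bounds on the second moment. These rest on two quoted results: Varadhan's lemma [Dembo and Zeitouni (1998), Theorem 4.3.1] and its variant for open and closed sets [Deuschel and Stroock (1989), Exercise 2.1.24]. In the former, the upper bound is proved by covering a compact level set of $I$ with finitely many neighborhoods, on whose closures both $I$ and the integrand are controlled. That step uses goodness, lower semicontinuity and regularity. Subsection 3.1 uses neither the covering nor any of these properties.

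The shortest alternative that we know how to assemble from the literature keeps the original plan, but proves Varadhan's lemma by slicing the range of the integrand. For this method, see Theorem 1.2.1 of Dupuis and Ellis (1997) and Theorem III.13 of den Hollander (2000). The version closest to ours is Lemma 2.2 of Jansen et al. (2014). It already uses closed superlevel sets and dispenses with goodness, and Proposition 1 is a normalized form of its upper bound, restricted to a set.

On that route, one truncates an integrand $\phi$ from above and below, compares the infimum of $I$ on each slice with $\sup[\phi-I]$, and passes to the limit in the mesh and the truncation levels. One then adapts the result to subsets, proves matching lower bounds, and combines the variational formulas. Normalizing first removes most of these steps. The lower truncation level is $0$, the upper one is chosen once, and every $u_\epsilon(k\delta)$ is subexponential. The mesh is the only auxiliary parameter in (3.2) that tends to a limit, and no decay rate has to be identified.

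The inequalities $f\le I$ and $g\le I$ also have a history. In the convex setting they correspond to the Fenchel inequality and to the pointwise condition of Sadowsky (1996). Certifying efficiency by an auxiliary function that satisfies an inequality is also the idea of the subsolution method of Dupuis and Wang (2007).

### 3.4 An example

The weaker assumptions already matter on the real line. Let $\tau_n$ be the time at which a standard Brownian motion first reaches level $n$. Take $\epsilon=1/n$, let $\nu_\epsilon$ be the law of $\tau_n/n$, and let $A=(-\infty,1]$.

The variable $\tau_n$ is a sum of $n$ independent copies of $\tau_1$. We have $\mathbb Ee^{-\theta\tau_1}=e^{-\sqrt{2\theta}}$ for $\theta\ge0$, and this expectation is infinite for $\theta<0$. By Cramér's theorem, the sample means of any i.i.d. real sequence satisfy the LDP, with rate function the Legendre transform of the logarithmic moment generating function [Dembo and Zeitouni (1998), Theorem 2.2.3]. Here this gives $I(x)=1/(2x)$ for $x>0$, and $I(x)=\infty$ otherwise.

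Take $\xi(x)=-x/2$. The tail conditions of Theorem 1(a) hold, because $\xi\le0$ almost surely and $-\xi\le1/2$ on $A$. Moreover,

$$\inf_{x>0}\left[\frac1{2x}+\frac x2\right]+\inf_{0<x\le1}\left[\frac1{2x}-\frac x2\right]=1+0=2\inf_{A^o}I.$$

The twist is therefore asymptotically efficient. Assumption 2 fails on two counts: $I$ has unbounded level sets, and $\int_{\mathbb R}e^{-\xi/\epsilon}d\nu_\epsilon=\mathbb Ee^{\tau_n/2}=\infty$.

## 4. Discussion

The proof shows where each hypothesis is used. The LDP is applied only to $A$ and to sets cut out of $A$ or $\mathcal X$ by a threshold on $\xi$. Continuity of $\xi$ makes these threshold sets open or closed, and linearity is never needed. The tail conditions serve only to control the last term of (3.2), at a single level $M$.

In particular, the necessary condition involves no integrability assumption. Under an LDP, a continuous twist can be ruled out by exhibiting one pair $x\in\mathcal X$, $y\in A^o$ with

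$$I(x)+I(y)-\xi(x)+\xi(y)<2\inf_{\overline A}I.$$

As in the original theorem, a gap between (3.3) and (3.4) may remain for events that do not satisfy the continuity hypotheses of Corollary 1.

## References

Dembo, A. and Zeitouni, O. (1998). *Large deviations techniques and applications.* Springer, New York, second edition.

den Hollander, F. (2000). *Large deviations.* American Mathematical Society, Providence, RI.

Deuschel, J.-D. and Stroock, D. W. (1989). *Large deviations.* Academic Press, Boston, MA.

Dieker, A. B. and Mandjes, M. (2005). On asymptotically efficient simulation of large deviation probabilities. *Adv. in Appl. Probab.* **37**, 539–552. Report version: CWI Report PNA-R0311 (2003).

Dupuis, P. and Ellis, R. S. (1997). *A weak convergence approach to the theory of large deviations.* Wiley, New York.

Dupuis, P. and Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.* **32**, 723–757.

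Glasserman, P. and Wang, Y. (1997). Counterexamples in importance sampling for large deviations probabilities. *Ann. Appl. Probab.* **7**, 731–746.

Guyader, A. and Touchette, H. (2020). Efficient large deviation estimation based on importance sampling. arXiv:2003.05274.

Jansen, H. M., Mandjes, M. R. H., De Turck, K., and Wittevrongel, S. (2014). On the upper bound in Varadhan's Lemma. arXiv:1411.3568.

Sadowsky, J. S. (1996). On Monte Carlo estimation of large deviations probabilities. *Ann. Appl. Probab.* **6**, 399–422.

Sadowsky, J. S. and Bucklew, J. A. (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* **36**, 579–588.

Siegmund, D. (1976). Importance sampling in the Monte Carlo study of sequential tests. *Ann. Statist.* **4**, 673–684.
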